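# A note on the near-optimal sparseness of hard margin Gaussian support vector machines on random points in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of support vectors of the hard margin support vector machine (SVM). The input dimension $n$ and the kernel are fixed, the kernel is Gaussian or a dot product kernel with factorially decaying coefficients, and the $m$ training points are independent with bounded densities on a cube. Let $N^*$ be the least number of kernel units, centered at training points, which reproduce the labels. We show that with high probability, simultaneously for all labelings, the SVM exceeds $N^*$ by at most a polylogarithmic factor. For large $m$ the factor is constant if $N^*\ge m^\gamma$, and it tends to $1$ as $\gamma\to1$. Both numbers are governed by the least degree of a separating polynomial. As a consequence, for identically distributed points and noise-free labels, the expected error is $O(m^{-\alpha/(\alpha+n)})$ if and only if signs of polynomials of degree $d$ approximate the target in probability at the rate $O(d^{-\alpha})$.

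**Keywords:** approximation rate, Gaussian kernel, margin, polynomial threshold function, sparseness, support vector machine

## 1. Introduction

The support vector machine (SVM) [6] produces a network with one hidden layer, whose units are centered at the support vectors. Their number determines the cost of a prediction and bounds the expected error [26]. Training maximizes the margin, however, and makes no attempt to keep this number small. Many methods have therefore been designed to find smaller networks [5, 7, 15, 25].

Hammer and Gersmann [12] pointed out that an SVM is more restricted than a general network in two ways: its centers are training points, and its outer weights are dictated by the margin. They proved that the universal approximation capability survives both restrictions. They asked for rates, comparable to Barron's rate for feedforward networks [2], which take into account that the centers are drawn at random. They also asked how the margin depends on the kernel and the target.

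Several related facts have been established since. For soft margin machines and noisy labels, the number of support vectors grows linearly with the sample [21], and in high dimension every point may be a support vector [14]. An SVM with weight vector $w$ can be replaced by a network with $O(|w|^2)$ units [7], and sharp error bounds in terms of $|w|$ are known [13]. For a Gaussian kernel in fixed dimension, though, $|w|^2$ can be far larger than the sample size. The hard margin machine is consistent if the classes have positive distance [20], and rates have been proved for soft margin machines with tuned parameters [23]. Learning curves of the hard margin machine have been derived by scaling arguments for kernels with a cusp [19] and under a Gaussian model of the features [9]. To our knowledge, it has remained open how the size of the SVM compares with the smallest possible size on the same data.

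We will determine the price of both restrictions for the hard margin machine, with a fixed Gaussian or similar dot product kernel, on random points with bounded densities in fixed dimension $n$. Margin maximization costs at most a polylogarithmic factor in the number of units. The factor is constant if polynomially many units are needed (Theorem 1), and $1+o(1)$ if $m^{1-o(1)}$ are needed (Theorem 2). Random centers, in contrast, can raise the number of units to its $n$-th power, and essentially no further (Theorem 3). For noise-free labels we then characterize the targets which are approximated at a given polynomial rate (Theorems 4 and 5). We first introduce the machines and the measures of size, then prove that random points are in general position in a quantitative sense, and finally derive the theorems.

## 2. Support vector machines

Inputs lie in $\Omega=[-1/2,1/2]^n$. Any bounded domain can be scaled into $\Omega$ without leaving the following class of kernels. We consider

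$$k(x,z)=\omega(x)\omega(z)\sum_{j\ge0}a_j(x\cdot z)^j$$

of one of two types:

- Gaussian kernels $\exp(-|x-z|^2/(2\delta^2))$. Here $\omega(x)=\exp(-|x|^2/(2\delta^2))$ and $a_j=\delta^{-2j}/j!$, and we put $\rho=1$.
- Dot product kernels with $\omega=1$ and $K^{-j-1}\le a_j\,(j!)^\rho\le K^{j+1}$ for some $K,\rho>0$. An example is $\exp(x\cdot z)$.

For a multi-index $\beta$ let $A_\beta=a_{|\beta|}|\beta|!/\beta!$. A feature map is $\Phi(x)=(A_\beta^{1/2}\omega(x)x^\beta)_\beta$, compare [22]. Thus

$$w\cdot\Phi(x)=\omega(x)\sum_\beta W_\beta x^\beta,\qquad |w|^2=\sum_\beta W_\beta^2/A_\beta. \tag{1}$$

Let $x^1,\dots,x^m\in\Omega$ be distinct points with labels $y_i\in\{-1,1\}$. The SVM computes the function $f=w\cdot\Phi+b$ which solves

$$\min |w|\quad\text{s.t.}\quad y_if(x^i)\ge1\ \text{ for all } i,$$

and it classifies by $\mathrm H(f)$, where $\mathrm H(t)=1$ for $t\ge0$ and $\mathrm H(t)=-1$ otherwise. If both labels occur, the solution is unique and has the form

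$$f=\sum_{z\in T}c_z\,k(z,\cdot)+b, \tag{2}$$

where $T$ is the set of support vectors. Any function (2), with arbitrary real $c_z$ and $b$, will be called a *network* with centers $T$.

We denote by $N$ the number of training points with $y_if(x^i)=1$. These include all support vectors. If only one label occurs, we let $f$ be that constant and put $N=0$. In Theorems 1 to 3 and the lemmas, both labels are assumed to occur.

## 3. Sparseness and rate of approximation

A function $f$ *separates* the patterns if $\mathrm H(f(x^i))=y_i$ for all $i$. We compare $N$ with three quantities:

- $N^*$, the least number of centers of a separating network whose centers are training points;
- $N^{\rm free}$, the least number if the centers may be anywhere in $\Omega$;
- $d^*$, the least degree of a separating polynomial.

The number of support vectors lies between $N^*$ and $N$. We write $V_d=\binom{n+d}{n}$ for the dimension of the space of polynomials of degree at most $d$.

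For a probability measure $P$ on $\Omega$ and a measurable $g:\Omega\to\{-1,1\}$, the *error* of $f$ is $P(\mathrm H(f)\ne g)$. Let $e(d)$ be the infimum of the error over polynomials of degree at most $d$. Train the SVM on $m$ independent points from $P$ labeled by $g$. We write $N_m$ for the resulting $N$, and $R_m$ for the expected error. Deleting a point which is not on the margin does not change the SVM. This gives the leave-one-out bound [26]

$$R_m\le \mathbb E N_{m+1}/(m+1). \tag{3}$$

We need Cartan's minimum modulus theorem [17](Chapter I, Theorem 11). Assume $\varphi$ is holomorphic with $|\varphi|\le M$ on $|\zeta|\le2eR$, $\varphi(0)=1$, and $0<t\le1$. Then

$$\log|\varphi(\zeta)|\ge-\Big(2+\log\frac{3e}{2t}\Big)\log M$$

for $|\zeta|\le R$, outside a family of discs whose radii sum to at most $4tR$.

Several ideas below come from earlier work. Approximating the Gaussian feature space by polynomials is a standard way to bound its capacity [4, 27], and polynomials also arise as flat limits of Gaussian interpolants [10]. The count in Lemma 2 is a sample compression argument [11]. The use of squared polynomials to remove sign errors in Lemma 5 follows [1].

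## 4. Sparseness and rate of approximation of support vector machines

We assume that $x^1,\dots,x^m$ are independent, with densities on $\Omega$ bounded by $B$, where $1\le B\le m^\kappa$ for a fixed $\kappa$. The densities may differ. In particular, arbitrary points are allowed after a random perturbation of inverse polynomial size. The letters $C,c$ denote positive constants which depend only on $n$, $k$, and $\kappa$ and may change from line to line. We always assume that $m$ is large, and we put

$$\lambda(s)=\max\Big\{1,\frac{\log m}{\log(1+s)}\Big\}.$$

For a power series $f=\sum f_\beta x^\beta$ let $\|f\|=\sup_\beta|f_\beta|$ and $[f]=\sup_{\beta\ne0}|f_\beta|$. On $\Omega$ we have $|f|\le2^n\|f\|$ and $|f-f(0)|\le2^n[f]$. With $c_0=2^{-n-1}$, it follows that

$$\|f\|=1\ \text{ implies }\ [f]\ge c_0\ \text{ or }\ |f|\ge1/2\text{ on }\Omega. \tag{4}$$

Let $\Gamma(d)=(d!)^{\rho/2}$. Denote by $\mathcal E(M)$ the set of real power series with $|f_\beta|\le MC_0^{|\beta|}/\Gamma(|\beta|)$, where $C_0$ is a sufficiently large constant.

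**Observation 1.**

(a) If $p$ is a polynomial of degree at most $d$, then $\omega p=w\cdot\Phi$ with $|w|\le C^{d+1}\Gamma(d)\|p\|$. If $y_ip(x^i)\ge1$ for all $i$, the weight vector of the SVM satisfies a bound of the same form.

(b) Every function $w\cdot\Phi+b$ belongs to $\mathcal E(C(|w|+|b|))$.

(c) A function in $\mathcal E(M)$ differs from its Taylor polynomial of degree $D$ by at most $MC^{D+1}/\Gamma(D)$, both on $\Omega$ and in $\|\cdot\|$.

(d) The function $f$ of the SVM satisfies $f\in\mathcal E(C|w|)$ and $[f]\ge2c_0$. Moreover, $|w|\ge C^{-d^*}\Gamma(d^*)$.

Parts (a) to (c) follow from (1) and $\Gamma(i)\Gamma(j)\le\Gamma(i+j)\le C^{i+j}\Gamma(i)\Gamma(j)$. For (d), note that $f$ takes the values $1$, $-1$, and $0$ on $\Omega$, so $|b|\le C|w|$. Its Taylor polynomial of degree $d^*-1$ does not separate, and hence differs from $f$ by at least $1$ at some training point.

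The functions in question are small only on small sets:

**Lemma 1.** *Assume $\|f\|\ge1$. Let either $f$ be a polynomial of degree at most $\ell$, where $\ell\ge1$, or $f\in\mathcal E(M)$ with $M\ge16$ and $\ell=\log M/\log\log M$. Then for $0<t\le1/2$,*

$$\operatorname{vol}\{x\in\Omega:\ |f(x)|\le t^{C\ell}\}\le t .$$

*Proof.* Put $R=2\sqrt n$. For $z$ in the complex unit polydisc and a real unit vector $u$, let $\varphi(\zeta)=f(z+\zeta u)$, and let $\mu(r)$ be the maximum of $|\varphi|$ on $|\zeta|\le r$. We claim

$$\log\frac{\mu(12R)}{\mu(R)}\le C\ell .$$

For polynomials with $f(z)\ne0$ this holds since $\mu(r)/r^\ell$ is nonincreasing. In the second case assume $|f(z)|\ge M^{-C}$. The coefficient bounds give $\mu(r)\le M\exp(Cr^{2/\rho})$ for $r\ge1$. Hence $\log(\mu(r)/\mu(R))\le C\log M$ for $r=R(12+(\log M)^{\rho/2})$. The claim follows because $\log\mu$ is convex in $\log r$.

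Apply Cartan's theorem with radius $2R$ around a point where $\mu(R)$ is attained. On every segment in $|\zeta|\le R$ we obtain

$$|\varphi(\zeta)|\ge t^{C\ell}|f(z)|\quad\text{outside a set of length }t. \tag{5}$$

By Cauchy's estimate, $|f(z)|\ge1$ for some $z$ in the polydisc. Using (5) with $t=1/2$, move its coordinates one after the other into $[-1/2,1/2]$. The value of $|f|$ stays above $e^{-C\ell}$, so the assumption on $|f(z)|$ holds at each step. Now apply (5) on all real lines through the resulting point of $\Omega$ and integrate in polar coordinates. The exceptional volume is at most $Ct$. Enlarging the constant in the exponent removes the factor $C$. ∎

We need the same property for the sample, uniformly in $f$. Fix $\theta\in(0,1]$; how large $m$ must be may depend on $\theta$. Put

$$\Lambda_d=\log\frac{eBm}{\min\{V_d,m\}},\qquad \epsilon_d=\exp(-C_1\theta^{-2}d\Lambda_d).$$

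**Lemma 2.** *For a suitable constant $C_1$, the following holds with probability at least $1-m^{-2}$.*

*(i) The training points and the origin have mutual distances at least $m^{-C}$.*

*(ii) For every $d\ge1$, a polynomial $p$ of degree at most $d$ with $[p]\ge c_0$ is within $\epsilon_d$ of $\{-1,0,1\}$ at no more than $(1+\theta)V_d$ training points.*

*(iii) For every $d\ge1$ and $f\in\mathcal E(m^d)$ with $[f]\ge c_0$, there are a polynomial $p$ of degree at most $C\lambda(d)^2d$ and a set $Z\subset\Omega$ with the following properties. The set $Z$ has volume at most $1/(Bm^2)$ and contains at most $C\lambda(d)^{2n}d^n$ training points. On $\Omega\setminus Z$ we have $f\ne\pm1$ and $\mathrm H(f)=\mathrm H(p)$.*

*Proof.* Part (i) follows from a union bound over pairs.

For the other parts, fix a degree $D\ge1$ with $V=V_D\le m$. For larger degrees the bounds on the number of points are trivial. Let $\mathcal P$ be a polytope of polynomials of degree at most $D$, given by a bound on each $|p_\beta|$ and one inequality $\pm p_\beta\ge c_0$ with $\beta\ne0$. Let $Z(p)$ be the subset of $\Omega$ on which $p$ is within $\epsilon$ of $\{-1,0,1\}$. Assume $\operatorname{vol}Z(p)\le t$ for all $p\in\mathcal P$.

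Suppose that some $Z(p)$ contains $V+K$ training points, say $|p(x^i)-v_i|\le\epsilon$ with $v_i\in\{-1,0,1\}$. These inequalities cut out a nonempty subpolytope of $\mathcal P$, which has a vertex $p'$. It is the unique solution of $V$ equations. Each of them is one of the $2V+1$ boundary equations of $\mathcal P$, or one of the $6m$ equations $p(x^i)=v\pm\epsilon$.

For a fixed choice of equations, $p'$ depends on at most $V$ training points. At least $K$ of the others lie in $Z(p')$, and the others are independent of $p'$. Hence the probability of our supposition is at most

$$\binom{9m}{V}\binom mK(Bt)^K\le\Big(\frac{9em}V\Big)^V\Big(\frac{eBmt}K\Big)^K .$$

Take $K=\lfloor\theta V\rfloor+1$ and $t\le\theta\,(V/(eBm))^{1+C/\theta}$. The bound is then at most $(V/(em))^{10V}\le m^{-10}$. We can afford a union over the $2V$ choices of sign and $\beta$, and over $m$ values of $d$.

For (ii) let $D=d$. By Lemma 1, applied to $(p-v)/c_0$, the volume condition holds with $\epsilon=\epsilon_d$. The estimate does not depend on the coefficient bounds, so these may tend to infinity.

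For (iii) use $\theta=1$ and the coefficient bounds of $\mathcal E(m^d)$. By Lemma 1, the volume condition holds with $t=m^{-C}$ and $\epsilon=m^{-C\lambda(d)d}$, for any $D$. Choose $D=\lceil C\lambda(d)^2d\rceil$ with a large constant. By Observation 1(c), the Taylor polynomial $p$ of $f$ of degree $D$ is within $\epsilon/2$ of $f$, and $[p]\ge c_0$. Then $Z=Z(p)$ has the stated properties. ∎

We call the training points *regular* if (i) to (iii) hold. Note that labels play no role in this notion. Regular points allow interpolation on every subset, with almost the least possible degree:

**Lemma 3.** *Assume the points are regular. Let $T$ consist of at most $V_d$ training points and possibly the origin. Let $z\notin T$ be a training point or the origin. Then some polynomial $q$ vanishes on $T$ and satisfies*

$$q(z)=1,\qquad \deg q\le d+C(\theta+1/d)^{1/n}d,\qquad \log\|q\|\le C\theta^{-2}d\Lambda_d .$$

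*Proof.* Put $T_0=T\setminus\{0\}$. As long as $|T_j|>(1+\theta)V_1$, let $d_j\ge1$ be the largest integer with $(1+\theta)V_{d_j}<|T_j|$. By (4) and Lemma 2(ii), every polynomial $p$ of degree at most $d_j$ satisfies

$$\|p\|\le\epsilon_{d_j}^{-1}\max_{T_j}|p|.$$

Choose $V_{d_j}$ points of $T_j$ which maximize the modulus of the Vandermonde determinant. By Cramer's rule their Lagrange polynomials are bounded by $1$ on $T_j$, so their norms are at most $1/\epsilon_{d_j}$. They sum to $1$, hence one of them has modulus at least $1/V_{d_j}$ at $z$. Divide it by its value at $z$. The resulting factor vanishes at $V_{d_j}-1$ of the chosen points. Remove these points to obtain $T_{j+1}$.

Since $|T_j|\le(1+\theta)V_{d_j+1}$, we have

$$|T_{j+1}|\le(1-c)|T_j|,\qquad |T_1|\le C(\theta d^n+d^{n-1}).$$

Also $d_0\le d$ and $d_j\le C|T_j|^{1/n}$. At the end at most $2V_1$ training points and possibly the origin remain. For each of them take an affine factor which vanishes there and equals $1$ at $z$. By Lemma 2(i) its norm can be taken at most $m^C$.

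The product $q$ of all factors has the stated degree. The sum of the moduli of the coefficients is submultiplicative, so

$$\log\|q\|\le C\theta^{-2}\sum_jd_j\Lambda_{d_j}+C\log m .$$

Here $\Lambda_{d_j}\le\Lambda_d+n\log(d/d_j)$ and $d_j\le Cd(1-c)^j$, so the sum is at most $Cd\Lambda_d$. Finally, $\log m\le Cd\Lambda_d$. ∎

We will use this in two settings. In the *coarse case*, $\theta=1$. For $|T|\le d^n\le V_{nd}$ we get

$$\deg q\le Cd,\qquad \|q\|\le m^{Cd},\qquad \epsilon_d\ge m^{-Cd}. \tag{6}$$

In the *fine case* we fix a small $\tau>0$ and put $\theta=\tau^n$, $\eta=\tau^{2n+1}$, and $\kappa=1$. We assume $B\le m^\eta$ and $V_d\ge m^{1-2\eta}$. Then $\Lambda_d\le C\eta\log d$ for large $m$. For $|T|\le V_d$ we get

$$\deg q\le(1+C\tau)d,\qquad \|q\|\le d^{C\tau d},\qquad \epsilon_d\ge d^{-C\tau d}, \tag{7}$$

where $C$ does not depend on $\tau$. In this case factors $m^C$ and $C^d$ are eventually smaller than $d^{\tau d}$.

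The next lemma limits the cancellation within a network, whatever its coefficients are.

**Lemma 4.** *Assume the points are regular. Let $f$ be a network with $\|f\|=1$.*

*(a) In the coarse case, let $d\le m$. If $f$ has at most $d^n$ centers, all of them training points, then $f\in\mathcal E(m^{Cd})$.*

*(b) In the fine case, if $f$ has at most $V_d$ centers, all of them training points, then $f\in\mathcal E(d^{(\rho/2+C\tau)d})$.*

*(c) If $f$ has at most $d\le m$ arbitrary centers in $\Omega$, then $f\in\mathcal E(m^{Cd})$.*

*Proof.* Write $f=w\cdot\Phi+b$ with $w=\sum_{z\in T}c_z\Phi(z)$. By Observation 1(b) it suffices to bound $|w|+|b|$. For dot product kernels $k(0,\cdot)$ is constant, so we add the origin to $T$ and assume $b=0$.

We treat (a) and (b) together. Lemma 3 provides Lagrange polynomials $q_z$, $z\in T$. Let $s\ge1$ and $Q\ge1$ be the bounds on their degrees and norms from (6) or (7). By Observation 1(a), data on $T$ bounded by $1$ can be interpolated with a weight vector of length at most

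$$J=mQ\,C^s\,\Gamma(s).$$

The vector $w$ lies in the span of $\Phi(T)$, so it is the shortest one which interpolates $f-b$ on $T$. For dot product kernels this gives $|w|\le CJ$, which suffices.

Let the kernel be Gaussian, so that $\Gamma(s)=\sqrt{s!}$. Let $E$ be the Taylor polynomial of $1/\omega$ of degree $s$. By (1), $\omega E$ has a weight vector of length at most $C^s$. Also $|1-\omega E|\le C^s/\Gamma(s)$ on $\Omega$. After correcting this difference on $T$, we see that the constant $1$ is interpolated by a vector of length at most $mQC^s$. Thus

$$|w|\le CJ+mQC^s|b|. \tag{8}$$

To bound $b$, put $F=f/\omega$. The Taylor coefficients of $1/\omega$ are summable, so $\|F\|\le C$. If $\xi$ is a standard normal vector, then

$$F(x)=\sum_{z\in T}c_z\omega(z)e^{z\cdot x/\delta^2}+b\,\mathbb E\,e^{\delta\xi\cdot x/\delta^2}.$$

Let $q$ be a polynomial of degree $D$ which vanishes on $T$. Applying the differential operator $q(\delta^2\nabla)$ at the origin gives

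$$|b|\,|\mathbb E\,q(\delta\xi)|\le C^DD!\,\|q\|. \tag{9}$$

We choose $q=x_1^D-r$ with $r=\sum_{z\in T}z_1^Dq_z$. Then $\deg r\le s$ and $\|r\|\le mQ$. After enlarging the constant in $J$, we have $|\mathbb E\,r(\delta\xi)|\le J$ for every $D$. Let $D$ be the least even integer greater than $s$ with $\delta^D\,\mathbb E\,\xi_1^D\ge2J$. Then $|\mathbb E\,q(\delta\xi)|\ge C^{-D}\sqrt{D!}$, and minimality gives $\sqrt{D!}\le C^DJ$. Now (9) and (8) yield

$$|w|+|b|\le C^D(mQ)^2J .$$

The inequality $\sqrt{D!}\le C^DJ$ implies $D\le Cd\log m$ in the coarse case and $D\le Cd$ in the fine case. This proves (a) and (b).

For (c) we may assume $|T|=d$, at the cost of replacing $d$ by $d+1$. In the Gaussian case apply (9) to $q=\prod_{z\in T}(x_1-z_1)^2$. The Hermite polynomial has the least mean square among monic polynomials, so $\mathbb E\,q(\delta\xi)\ge\delta^{2d}d!$. Hence $|b|\le m^{Cd}$.

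For both kernel types, the coefficients $W_\beta$ in (1) are therefore bounded by $m^{Cd}$. We have $W_\beta=A_\beta\mu_\beta$ with $\mu_\beta=\sum_zc_z\omega(z)z^\beta$. Thus $|\mu_\beta|\le m^{Cd}$ if all entries of $\beta$ are less than $d$.

Modulo $\prod_{z\in T}(x_l-z_l)$, the power $x_l^j$ equals a polynomial of degree less than $d$. By Newton's interpolation formula, the moduli of its coefficients sum to at most $C^{j+d}$. Consequently $|\mu_\beta|\le C^{|\beta|}m^{Cd}$ for all $\beta$, and $|w|^2=\sum A_\beta\mu_\beta^2\le m^{Cd}$. ∎

Conversely, any polynomial with few sign errors controls the SVM, however small its margin is:

**Lemma 5.** *Assume the points are regular with $\theta=1$. Suppose some polynomial $p$ of degree at most $d$, where $d\ge1$, misclassifies at most $d^n$ patterns. Then*

$$d^*\le Cd,\qquad |w|\le m^{Cd},\qquad N\le C\lambda(d)^{2n}d^n .$$

*Proof.* We may assume $\|p\|=1$. We may also assume $d\le m$, since for $d=m$ the hypothesis holds with $p=1$. Let $T$ be the set of points with $y_ip(x^i)\le\epsilon_d$. By (4) and Lemma 2(ii), $|T|\le Cd^n$.

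For each $i$ choose $q_i$ as in (6), with $q_i(x^i)=1$ and $q_i=0$ on $T\setminus\{x^i\}$. Put

$$h=\sum_{x^i\in T}y_iq_i,\qquad \tilde p=h+\frac{1+\max_\Omega|h|}{\epsilon_d}\;p\sum_{x^i\notin T}q_i^2 .$$

On $T$ the second term vanishes, and $\tilde p(x^i)=y_i$. At the other training points the sum of squares is at least $1$, so $y_i\tilde p(x^i)\ge1$. We have $\deg\tilde p\le Cd$ and $\|\tilde p\|\le m^{Cd}$, and Observation 1(a) gives the first two claims.

By Observation 1(d), the function of the SVM lies in $\mathcal E(m^{Cd})$, and Lemma 2(iii) applies to it. All points on the margin belong to the set $Z$ of that lemma. ∎

We can now compare the SVM with the sparsest network.

**Theorem 1.** *Let $n$ and a kernel from Section 2 be fixed. Let the training points be independent with densities on $\Omega$ bounded by $m^\kappa$, and let $m$ be large. With probability at least $1-m^{-2}$, every labeling satisfies*

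$$N^*\le N\le C\,\lambda(N^*)^{4n}\,N^* .$$

*In particular, $N\le C\gamma^{-4n}N^*$ if $N^*\ge m^\gamma$. Moreover,*

$$c\,\lambda(N^*)^{-2n}(d^*)^n\le N^*\le N\le C\lambda(d^*)^{2n}(d^*)^n,\qquad C^{-d^*}(d^*!)^{\rho/2}\le|w|\le m^{Cd^*}.$$

*Proof.* Assume the points are regular with $\theta=1$. Let $f$ be a separating network with $N^*$ centers at training points, scaled to $\|f\|=1$. Since $f$ has a zero in $\Omega$, (4) gives $[f]\ge c_0$.

Put $d=\lceil(N^*)^{1/n}\rceil$, so that $\lambda(d)\le n\lambda(N^*)$. By Lemmas 4(a) and 2(iii), there is $D$ with $d\le D\le C\lambda(N^*)^2d$ such that a polynomial of degree at most $D$ misclassifies at most $D^n$ patterns. Lemma 5 yields $d^*\le CD$ and $N\le C\lambda(N^*)^{2n}D^n$. These are the first claim and the lower bound on $N^*$. The rest is Lemma 5 with $d=d^*$, together with Observation 1(d). ∎

Some randomness is necessary. Label $m-1$ equally spaced points on a circle by $1$ and the center by $-1$. For the Gaussian kernel $N^*=1$, whereas by symmetry all $m$ points are support vectors.

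For large machines, the constant in Theorem 1 can be removed.

**Theorem 2.** *Let $n$ and a kernel from Section 2 be fixed. For every $\varepsilon>0$ there is $\eta>0$ with the following property. Let the training points be independent with densities on $\Omega$ bounded by $m^\eta$, and let $m$ be large. With probability at least $1-m^{-2}$, every labeling with $N\ge m^{1-\eta}$ satisfies*

$$(1-\varepsilon)\binom{n+d^*}{n}\le N^*\le N\le(1+\varepsilon)\binom{n+d^*}{n},\qquad \Big|\frac{\log|w|}{d^*\log d^*}-\frac\rho2\Big|\le\varepsilon .$$

*Proof.* We work in the fine case with regular points, and we prove two implications for all $d$ with $V_d\ge m^{1-2\eta}$.

*If $d^*\le d$, then $|w|\le d^{(\rho/2+C\tau)d}$ and $N\le(1+C\tau)V_d$.* Let $p$ be a separating polynomial of degree at most $d$ with $\|p\|=1$. By (4) and Lemma 2(ii), at most $(1+\theta)V_d$ points satisfy $|p(x^i)|\le\epsilon_d$. By (7), applied with $\lceil(1+2\tau)d\rceil$, their labels are interpolated by a polynomial $h$ with $\deg h\le(1+C\tau)d$ and $\|h\|\le d^{C\tau d}$. Since $y_ip(x^i)\ge0$ for all $i$, the polynomial

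$$\tilde p=h+\epsilon_d^{-1}\big(1+\max_\Omega|h|\big)p$$

satisfies $y_i\tilde p(x^i)\ge1$ for all $i$. Observation 1(a) gives the bound on $|w|$.

Put $D=\lceil(1+C_2\tau)d\rceil$, where the constant $C_2$ is large and $\tau$ is so small that $D\le2d$. By Observation 1(c) and (d), the function of the SVM is within

$$\epsilon'=d^{(C-\rho C_2/2)\tau d} \tag{10}$$

of its Taylor polynomial of degree $D$. On the other hand $\epsilon_D\ge d^{-C\tau d}$. Neither constant $C$ depends on $C_2$, so we can arrange $\epsilon'\le\epsilon_D$. The Taylor polynomial is then within $\epsilon_D$ of $\pm1$ at all points on the margin. Lemma 2(ii) gives $N\le(1+\theta)V_D\le(1+C\tau)V_d$.

*If $N^*\le V_d$, then $d^*\le(1+C\tau)d$.* Take a separating network $f$ with $N^*$ centers at training points and $\|f\|=1$. By Lemma 4(b), its Taylor polynomial $p$ of degree $D$ has an error $\epsilon'$ of the form (10). Hence $[p]\ge c_0$, and $y_ip(x^i)\ge-\epsilon'$ for all $i$.

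Let $T$ be the set of training points with $|p|\le\epsilon_D$. It has at most $(1+\theta)V_D$ elements. Interpolate their labels by $h$, with $\deg h\le(1+C\tau)D$ and $\|h\|\le d^{C\tau d}$. Choose $C_2$ so large that $2\epsilon'(1+\max_\Omega|h|)<\epsilon_D$. Then $p+2\epsilon'h$ separates: on $T$ its product with the label is at least $\epsilon'$, and at the other points it has the sign of $p$ and thus of $f$.

Now let $N\ge m^{1-\eta}$. Apply the first implication to the least admissible $d\ge d^*$. It gives $V_d\ge m^{1-\eta}/2$, which forces $d=d^*$ for large $m$. Apply the second implication to $d=\lfloor(1-2C\tau)d^*\rfloor$. Its conclusion is false, so $N^*>V_d\ge(1-C\tau)V_{d^*}$. The lower bound on $|w|$ is Observation 1(d). It remains to take $\tau$ small in terms of $\varepsilon$. ∎

For bounded densities it follows that, with high probability, $N\le N^*+o(m)$ for all labelings at once. Thus no choice of training points as centers, with any weights, reproduces the labels and saves a positive fraction of the sample. For purely random labels, Cover's counting theorem [8] gives $V_{d^*}/m\to1/2$ in probability. By Theorems 1 and 2, both $N/m$ and $N^*/m$ then tend to $1/2$.

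The restriction on the centers is much more expensive than the restriction on the weights.

**Theorem 3.** *Under the assumptions of Theorem 1, with probability at least $1-m^{-2}$ every labeling satisfies*

$$N\le C\lambda(N^{\rm free})^{4n}(N^{\rm free})^n .$$

*For the Gaussian kernel the exponent $n$ cannot be lowered. Let the points be uniform on $\Omega$, fix $0<\gamma<1/n$, and put $s=\lfloor m^\gamma\rfloor$. With probability tending to $1$, some labeling has $N^{\rm free}\le s$ and $N^*\ge c(\gamma)s^n$.*

*Proof.* For the upper bound, repeat the proof of Theorem 1 with $d=N^{\rm free}$ and Lemma 4(c).

For the lower bound, cut $\Omega$ into $s$ equal slabs orthogonal to the first axis and label them alternately. Networks with $b=0$ and centers $(j/(2s),0,\dots,0)$, $0\le j<s$, are the products of $\omega$ with arbitrary polynomials of degree less than $s$ in $\exp(x_1/(2s\delta^2))$. One of them has exactly the required signs. Hence $N^{\rm free}\le s$.

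On a line parallel to the first axis, a polynomial of degree at most $s/4$ vanishes identically or has at most $s/4$ zeros. Its classifier is therefore constant on at least $s/4-1$ disjoint pairs of adjacent slabs. Thus $e(s/4)\ge1/5$ for large $s$. These classifiers have VC dimension $O(s^n)=o(m)$, so by uniform convergence [26] we have $d^*>s/4$ with probability tending to $1$. Theorem 1 first gives $N^*\ge m^{\gamma/2}$, and a second application gives $N^*\ge c(\gamma)s^n$. ∎

We turn to the rate of approximation. The next result contains a direct and an inverse theorem.

**Theorem 4.** *Let $n$ and a kernel from Section 2 be fixed. Assume $P$ has a bounded density on $\Omega$ and $g:\Omega\to\{-1,1\}$ is measurable. For large $m$ and all $d\ge1$,*

$$\mathbb EN_m\le C\lambda(d)^{2n}\big(d^n+m\,e(d)\big). \tag{11}$$

*For every $\alpha>0$ the following are equivalent:*

*(a) $e(d)=O(d^{-\alpha})$;*

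*(b) $\mathbb EN_m=O(m^{n/(\alpha+n)})$;*

*(c) $R_m=O(m^{-\alpha/(\alpha+n)})$.*

*If $e(d)=\Theta(d^{-\alpha})$, the orders in (b) and (c) are exact, and $R_m=\Theta((\mathbb EN_m)^{-\alpha/n})$.*

*Proof.* Fix a polynomial of degree at most $d$ with error at most $e(d)+1/m$. Let $K$ be the number of patterns which it misclassifies. On regular points, Lemma 5 with the degree $\max\{d,\lceil K^{1/n}\rceil\}$ gives $N\le C\lambda(d)^{2n}(d^n+K)$. Otherwise $N\le m$. Taking expectations proves (11). The choice $d=\lceil m^{1/(\alpha+n)}\rceil$ shows that (a) implies (b), and (3) shows that (b) implies (c).

Constants may now depend on $\alpha$ and on the constants in the hypotheses. On regular points, consider any network with at most $D^n$ centers at training points, where $D\le m$. By (4) and Lemmas 4(a) and 2(iii), its classifier agrees with that of a polynomial of degree at most $C\lambda(D)^2D$ outside a set of probability $m^{-2}$.

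Suppose $d^n\le2m\le4d^{n+\alpha}$ and $m\,e(d)\le Cd^n$. Then $\lambda(d)\le C$. By (11) and Markov's inequality, with probability at least $1/3$ the points are regular and $N\le Cd^n$. Hence there is a constant integer $A\ge2$ with

$$3R_m\ge e(Ad)-m^{-2}. \tag{12}$$

Assume (c). Put $r=\alpha/(\alpha+n)$ and $v(d)=\max\{1,d^\alpha e(d)\}$. For large $d$, inequality (12) applies with $m=\lceil d^{n+\alpha}/v(d)\rceil$. It gives

$$e(Ad)\le Cm^{-r}\le Cd^{-\alpha}v(d)^r,$$

that is, $v(Ad)\le Cv(d)^r$. Since $r<1$, the function $v$ is bounded along a geometric progression. Since $e$ is nonincreasing, (a) follows.

Finally, if $e(d)=\Theta(d^{-\alpha})$, then (12) with $d=\lceil m^{1/(\alpha+n)}\rceil$ gives $R_m\ge cm^{-r}$. The lower bound on $\mathbb EN_m$ follows from (3). ∎

Note that the condition on $g$ does not involve the kernel. A rate of $N^{-1/2}$ in the number of units, as in [2], corresponds to $\alpha=n/2$. We conclude with two familiar classes of targets.

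**Theorem 5.** *Let $n$ and a kernel from Section 2 be fixed.*

*(a) Let $n\ge2$ and $\alpha>0$, and let $P$ be uniform on $\Omega$. Consider the targets $g(x)=\mathrm H(x_n-h(x_1,\dots,x_{n-1}))$ with $h$ in the unit ball of the Hölder space $C^\alpha$. Then $\sup_gR_m=\Theta(m^{-\alpha/(\alpha+n)})$.*

*(b) Let $P$ have a bounded density on $\Omega$, and let $\{g=1\}$ be a fixed semialgebraic set. Then $\mathbb EN_m=O((\log m)^{3n})$ and $R_m=O((\log m)^{3n}/m)$.*

*Proof.* (a) By Jackson's theorem [24], $h$ is uniformly within $Cd^{-\alpha}$ of a polynomial of degree $d$. Thus $e(d)\le Cd^{-\alpha}$ for the whole class, and (11) and (3) give the upper bound. Inequality (12) holds for $d=\lceil m^{1/(\alpha+n)}\rceil$, with the same $A$ for all these targets.

Put $s=2Ad$ and $h=a\sin(2\pi sx_1)$, where $a=cs^{-\alpha}$ is so small that $h$ belongs to the class. Consider a line parallel to the first axis with $|x_n|\le a/2$. Each label occupies at least a third of each of the $s$ periods. The classifier of a polynomial of degree $Ad$ is constant on at least half of the periods. Hence $e(Ad)\ge a/6$, and (12) gives the lower bound.

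(b) We use Newman's polynomials [18] as in [3]. Almost everywhere, $g=G(\mathrm H(p_1),\dots,\mathrm H(p_l))$, where $G$ takes values $\pm1$ and the $p_i$ are nonzero polynomials bounded by $1$ on $\Omega$. Let

$$\Pi(t)=\prod_{j=0}^J(t+2^{-j})^{2l}.$$

For $2^{-J}\le t\le1$ we have $0\le\Pi(-t)\le9^{-l}\Pi(t)$. Hence, wherever all $|p_i|\ge2^{-J}$, the sum

$$\sum_{\sigma\in\{-1,1\}^l}G(\sigma)\prod_{i=1}^l\Pi(\sigma_ip_i)$$

is dominated by the term with $\sigma_i=\mathrm H(p_i)$, and it has the sign of $g$. Its degree is $O(J)$. By Lemma 1, the remaining set has probability at most $1/m$ for some $J=O(\log m)$. Now apply (11) and (3). ∎

The minimax exponent for the boundaries in (a) is $\alpha/(\alpha+n-1)$ [16]. Thus the SVM adapts to every degree of smoothness without tuning, but loses one dimension in the exponent. Part (b) covers polytopes, decision trees, and every fixed network with threshold or piecewise linear activation functions.

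## 5. Conclusions

For a fixed Gaussian or similar kernel and random points with bounded densities in fixed dimension, the least separating degree $d^*$ governs the hard margin SVM. Up to the factors in Theorem 1, it determines the number of support vectors and the logarithm of the margin. It also determines the size of the sparsest network on the same points. Of the two restrictions identified in [12], margin maximization is therefore almost free, while random centers can be very costly. In this setting, Theorem 4 answers the question of [12] about rates for classification.

The results are asymptotic and concern the exact optimizer. We have not tracked the dependence of the constants on $n$ and on the kernel, and the margins are extremely small. Hence the theorems do not exclude practical gains from pruning at moderate sample sizes, or from networks which are allowed to make training errors.

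Several questions remain open. The logarithmic factors for small machines are probably not optimal, and we do not know whether $N/N^*$ tends to $1$ when $N^*\approx m^\gamma$ with fixed $\gamma<1$. Our proofs do not cover widths which shrink with $m$, kernels which are not entire, or regression with the $\epsilon$-insensitive loss. Finally, distributions without a density are covered only by Theorems 1 and 3, and only after a small perturbation of the inputs. It would be interesting to find the quantity which replaces $(d^*)^n$ for them.
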